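# Worst-Case Fading for Multiuser Detection in Pre-Equalized Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pre-equalized random access, a device divides its code by an estimate of its channel before transmitting. Estimation errors leave a ratio of complex Gaussian variables on every subcarrier, and a correlation detector averages these ratios. They have infinite variance, and on a multipath channel they are strongly dependent. We ask which channel makes their average largest. We prove that flat Rayleigh fading does so at every quantile, among Gaussian channel estimates with arbitrary mean and frequency correlation. This is a complex counterpart of the Pillai–Meng theorem on real Gaussian ratios, with a sharp inequality in place of their identity. It follows from a sharp bound for logarithmic gradients of polynomials at a complex Gaussian point. We then bound the detection error for every code matrix without a Gaussian approximation. For long random codes we find the worst-case error floor in closed form. Flat Rayleigh fading attains it for a one-sided test, and an explicit Rician channel attains it for a two-sided test.

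## I. Introduction

Machine-to-machine devices in an OFDMA network request bandwidth by sending randomly chosen codes over a shared set of subcarriers. The base station (BS) must decide which codes are present. Correlation and sparse recovery methods for this task are well understood when each code arrives multiplied by one scalar [1], [2]. Frequency-selective fading destroys that structure. Hyder [3] proposed to restore it by zero-forcing pre-equalization at the subscriber station (SS), and to find the active codes with a correlation based multiuser detector (CMUD).

With an imperfect channel estimate, the gain of a pre-equalized subcarrier is a ratio of complex Gaussians. The law of one such ratio is known [4], but the detector sees a weighted sum of many. The analysis in [3] takes the ratios to be independent, truncates their divergent variance, and applies the central limit theorem. However, the ITU channels simulated there have at most six taps for 144 subcarriers, so the frequency responses are far from independent. A BS rarely knows the delay profile of a contending device. It therefore needs to know which profile is the worst, and what error probability that profile causes.

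For real Gaussians the corresponding question has a surprising answer. Let $X,Y$ be independent centered real Gaussian vectors with the same covariance and positive variances. Pillai and Meng [5] proved the conjecture of Drton and Xiao [6] that every convex combination of the ratios $X_l/Y_l$ is standard Cauchy. Equivalently, its conditional variance given $Y$ has the law $1/\chi_1^2$. Later work treats other real joint densities [7] and infinite hyperplane arrangements [8]. These results rest on a measure-preserving property of sums of tangents on the circle. No such identity holds for complex ratios, since the average of many independent ones tends to zero. To our knowledge, no sharp bound for arbitrary complex covariances has been given.

This paper makes four contributions.

1. We prove a sharp, dimension-free bound for the logarithmic gradients of complex polynomials at a Gaussian point (Lemma 1).
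2. We show that flat Rayleigh fading stochastically maximizes the distortion after despreading, and that it is the only maximizer (Theorem 1 and Corollary 1). The bound allows any mean and covariance of the channel estimate. It holds simultaneously for all partial sums over the subcarriers.
3. We derive an error bound for every code matrix and decoder that is valid for all these channels (Theorem 2).
4. For long random codes we compute the largest possible error floor and give channels that attain it (Theorem 3).

**Notations:** The real part of $z$ is $[z]_r$, and $\mathsf E$ denotes expectation. The norm $\|\cdot\|$ is Euclidean. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order. The diagonal part of a matrix $R$ is $R^\circ$. We write $X\le_{\rm st}Y$ if $\Pr(X>t)\le\Pr(Y>t)$ for all $t$. The variables $\mathcal E,\mathcal E_1,\mathcal E_2,\dots$ are independent exponentials of mean one. The standard normal tail function is $Q$. All complex Gaussians are circular about their means.

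## II. Data Model and Problem Statement

### A. General System Model

The bandwidth request channel has $L$ subcarriers. The available codes are the columns $C_1,\dots,C_K$ of a matrix $C\in\{-1,+1\}^{L\times K}$. As in [3], the $M$ active users hold distinct codes. We label each user by its code and write $\mathcal S$ for the active set.

### B. Pre-Equalization

User $k$ has a channel estimate $\hat h_k\in\mathbb C^L$ and sends $C_{l,k}/\hat h_{l,k}$ on subcarrier $l$. If $\bar h_k$ is the channel at the time of transmission, the BS receives

$$
y_l=\sum_{k\in\mathcal S}C_{l,k}\frac{\bar h_{l,k}}{\hat h_{l,k}}+\vartheta_l,\qquad \vartheta\sim\mathcal{CN}(0,\sigma^2I). \tag{1}
$$

The pairs $(\hat h_k,\bar h_k)$ are independent of each other, of the noise and of $C$. We fix a gain $b\in\mathbb C$ with $b_r=[b]_r>0$ and a mismatch level $\gamma>0$. The user index is dropped when only one user is involved.

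**Assumption 1.** For each user, $\hat h\sim\mathcal{CN}(\mu,R)$ with all $R_{ll}>0$, and $\bar h=b\hat h+\epsilon$. The error $\epsilon\sim\mathcal{CN}(0,\Gamma)$ is independent of $\hat h$, and for some $\theta\in[0,1]$,

$$
\Gamma\preceq\gamma^2\big(\theta R+(1-\theta)R^\circ\big). \tag{2}
$$

The parameters $\mu,R,\Gamma,\theta$ may differ between users, and $R$ may be singular. Condition (2) allows errors correlated like the estimate, errors independent across subcarriers, and sums of both kinds.

The model of [3] is $\hat h=h+e$ and $\bar h=\alpha h+\eta$, where $h,e,\eta$ are independent centered Gaussian vectors. Suppose their covariances are $\sigma_h^2\Sigma$, $\sigma_e^2\Sigma$ and $\sigma_\eta^2\Sigma$. Regressing $\bar h$ on $\hat h$ gives Assumption 1 for every correlation matrix $\Sigma$, with $\theta=1$ and

$$
b=\frac{\alpha\sigma_h^2}{\sigma_h^2+\sigma_e^2},\qquad
\gamma^2=\frac{|\alpha|^2\sigma_h^2\sigma_e^2}{(\sigma_h^2+\sigma_e^2)^2}+\frac{\sigma_\eta^2}{\sigma_h^2+\sigma_e^2}. \tag{3}
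$$

The case analyzed in [3] is $\Sigma=I$. If the covariances are not proportional, the raw estimate $h+e$ need not satisfy Assumption 1. The conditional mean of $\bar h$ given the pilots does satisfy it, with $b=1$ and a suitable $\gamma$, provided its entries have positive variance.

We call a channel *flat Rayleigh* if

$$
\hat h_l=c_l\,g,\qquad \epsilon_l=\gamma c_l\,g'
$$

for independent $g,g'\sim\mathcal{CN}(0,1)$ and nonzero constants $c_l$. These constants cancel in (1).

### C. Formal Problem Statement

The BS uses a decoder $D\in\mathbb R^{L\times K}$ with $D_j^\top C_j=1$ and computes $T_j=[D_j^\top y]_r$. Given a threshold $\kappa\in(0,b_r)$, it outputs

$$
\hat{\mathcal S}=\{j:T_j>\kappa\}\qquad\text{or}\qquad\hat{\mathcal S}=\{j:|T_j|>\kappa\}.
$$

We call these the one-sided and two-sided tests. The two-sided test is the first pass of CMUD; we do not analyze its later decision-feedback passes. The error probability is $P_e=\Pr(\hat{\mathcal S}\ne\mathcal S)$.

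For $v\in\mathbb R^L$, define the despread distortion of a user and its conditional variance by

$$
Z(v)=\sum_{l}v_l\frac{\epsilon_l}{\hat h_l},\qquad
V(v)=\sum_{l,m}\frac{v_lv_m\Gamma_{lm}}{\hat h_l\,\overline{\hat h_m}}. \tag{4}
$$

Given $\hat h$, we have $Z(v)\sim\mathcal{CN}(0,V(v))$. Writing $\odot$ for the entrywise product, (1) gives

$$
T_j=\sum_{k\in\mathcal S}\Big(b_rD_j^\top C_k+[Z_k(D_j\odot C_k)]_r\Big)+[D_j^\top\vartheta]_r. \tag{5}
$$

For the matched filter $D=C/L$, a user enters its own correlator with all weights equal to $1/L$. We want to find the channels satisfying Assumption 1 that make $V$, $|Z|$ and $P_e$ largest.

## III. Statistical Properties of the Despread Distortion

### A. Logarithmic Gradients at a Gaussian Point

The entries of $\hat h$ are affine functions of a standard Gaussian vector. When $\Gamma=\gamma^2R$, the quantity $V/\gamma^2$ is the squared norm of a weighted sum of their logarithmic gradients. The next lemma controls such sums for polynomials of any degree. We write $\nabla f=(\partial f/\partial z_i)_i$.

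**Lemma 1.** *Let $g\sim\mathcal{CN}(0,I_N)$. Let $f_1,\dots,f_L$ be nonzero holomorphic polynomials on $\mathbb C^N$ of degrees $d_1,\dots,d_L$, and let $s\in[0,\infty)^L$. With probability at least $\exp(-\sum_ls_ld_l)$,*

$$
\Big\|\sum_lv_l\frac{\nabla f_l(g)}{f_l(g)}\Big\|^2\le\sum_lv_ld_l\qquad\text{for all }0\le v\le s. \tag{6}
$$

**Proof:** See Appendix A. ∎

For a single polynomial $f$ of degree $d\ge1$, the lemma says that

$$
\frac{\|\nabla f(g)\|^2}{|f(g)|^2}\le_{\rm st}\frac{d^2}{\mathcal E},
$$

with equality for $f(z)=z_1^d$. The reciprocal of the left side is the complex version of the Wald statistic of [6], so this gives its best lower bound in every degree. For real polynomials, related estimates with unspecified constants are known as strong anticoncentration [9].

### B. The Worst Channel

**Theorem 1.** *Suppose Assumption 1 holds. Let $w\ge0$ with $\|w\|_1=1$, and set*

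$$
\Lambda=\sup\Big\{\frac{V(v)}{\|v\|_1}:\ 0\le v\le w,\ v\ne0\Big\}.
$$

*Then*

$$
V(w)\le\Lambda\le_{\rm st}\frac{\gamma^2}{\mathcal E}. \tag{7}
$$

*For a flat Rayleigh channel, $V(w)=\Lambda$ has exactly the law of $\gamma^2/\mathcal E$.*

**Corollary 1.** *Under the same hypotheses, for every $t>0$,*

$$
\Pr\big(|Z(w)|>t\big)\le\frac{\gamma^2}{\gamma^2+t^2}. \tag{8}
$$

*Equality holds for some $t>0$ if and only if the channel is flat Rayleigh on the support of $w$. It then holds for all $t$.*

**Corollary 2.** *Suppose also that the subcarriers split into $J$ groups on which the restrictions of $(\hat h,\epsilon)$ are independent. Let $W_i$ be the total weight of group $i$. Then*

$$
V(w)\le_{\rm st}\gamma^2\sum_{i=1}^J\frac{W_i^2}{\mathcal E_i}, \tag{9}
$$

*with equality when every group is flat Rayleigh.*

**Proof:** See Appendix B for all three statements. ∎

In particular, let $X,Y$ be independent $\mathcal{CN}(0,R)$ vectors. Then $|\sum_l w_lX_l/Y_l|\le_{\rm st}|X_1/Y_1|$ for every $R$ with positive diagonal. Thus (7) and (8) are the complex counterparts of the two identities in [5]. Corollary 2 says that the usual block-fading model is the exact worst case among channels with the same independent sub-bands.

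*Remark 1.* The laws of the individual ratios do not imply (8). Take $\hat h=(g,g')$, $\epsilon=(g',g)$ and $w=(\frac12,\frac12)$. Each subcarrier separately satisfies Assumption 1 with $\gamma=1$, and $Z(w)=(\zeta+1/\zeta)/2$ with $\zeta=g'/g$. This function vanishes at $\zeta=\pm\mathrm i$, where its derivative is $1$ and the density of $\zeta$ is $1/(4\pi)$. Hence $\Pr(|Z(w)|\le t)\sim t^2/2$ as $t\to0$, which violates (8).

*Remark 2.* The supremum in Theorem 1 covers truncated and regularized pre-equalizers [10]. Suppose the SS sends $\rho_lC_{l,k}/\hat h_l$, where the factors $\rho_l\in[0,1]$ are arbitrary functions of $\hat h$. With $v=\rho\odot w$, the useful gain is $b\|v\|_1$ and the conditional variance of the distortion is at most $\Lambda\|v\|_1$.

## IV. Correlation Based Code Detector

### A. Performance Analysis for a Given Code Matrix

For fixed $C$ and $D$, define

$$
\beta=\max_{j\ne k}|D_j^\top C_k|,\qquad \nu=\max_j\|D_j\|,\qquad \Omega=\sum_l\max_j|D_{l,j}|.
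$$

The matched filter has $\Omega=1$ and $\nu^2=1/L$.

**Theorem 2.** *Suppose that $\tau=\min\{\kappa,b_r-\kappa\}-Mb_r\beta>0$. For either test, and for all channels satisfying Assumption 1,*

$$
P_e\le\mathsf E\min\left\{1,\ K\exp\left(-\frac{\tau^2}{2\Omega^2\gamma^2\sum_{m=1}^M\mathcal E_m^{-1}+\nu^2\sigma^2}\right)\right\}. \tag{10}
$$

**Proof:** See Appendix C. ∎

This plays the role of [3, Lemma 1] and uses the same coherence argument. It needs no independence across subcarriers, truncation or normal approximation. One variable $\Lambda$ per user controls all $K$ correlators, so the union bound is applied only to conditionally Gaussian tails.

### B. The Worst-Case Error Floor

For long random codes the worst case can be found exactly. Put $\Delta_\pm=b_r\pm\kappa$ and

$$
x_*=\frac{4b_r\kappa}{\log(\Delta_+/\Delta_-)},
$$

$$
\Phi(\Delta)=Q\left(\sqrt{\frac{2\Delta^2}{x_*}}\right)-\frac{\Delta}{\sqrt{\Delta^2+\gamma^2}}\,Q\left(\sqrt{\frac{2(\Delta^2+\gamma^2)}{x_*}}\right).
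$$

Define

$$
p_1=\frac12\Bigg(1-\frac{\Delta_-}{\sqrt{\Delta_-^2+\gamma^2}}\Bigg),\qquad p_2=\Phi(\Delta_-)-\Phi(\Delta_+). \tag{11}
$$

**Theorem 3.** *Let $C$ have independent uniform signs and let $D=C/L$. Let $P_e^*$ be the supremum, over all channel laws satisfying Assumption 1, of the error probability averaged over $C$. Fix $M,b,\gamma,\sigma,\kappa$, and let $L\to\infty$ with $K\ge\max\{M,2\}$ and $\log K\log L=o(L)$.*

1. *For the one-sided test, $P_e^*\to1-(1-p_1)^M$. The limit is attained when all users have flat Rayleigh channels.*
2. *For the two-sided test, $P_e^*\to1-(1-p_2)^M$. The limit is attained when each user has a channel of the form $\hat h_l=g-a_l$, $\epsilon_l=\gamma g'$, for a suitable deterministic sequence with $|a_l|\le\gamma/\sqrt{x_*}$. Flat Rayleigh fading gives a strictly smaller limit.*

**Proof:** See Appendix D, which also gives bounds for finite $L$. ∎

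The cases differ because a very large distortion helps an active code pass the two-sided test. The worst channel for that test follows flat fading up to the most harmful variance $x_*$, and holds the variance there during deeper fades.

Both floors are positive, and neither depends on the receiver noise. By contrast, for independent subcarriers, Corollary 2 with $J=L$ gives $V\to0$ in probability, and (19) below gives $P_e\to0$. An analysis that assumes independent subcarriers therefore misses the floor entirely.

## V. Numerical Results

Table I evaluates the closed forms at three mismatch levels used in [3], with $\sigma_e=\sigma_\eta$ and $\alpha=e^{\mathrm i\pi/36}$. We take $\sigma_h=1$ and $\kappa=b_r/2$.

**Table I. Limiting miss probability per user, and worst-case floor for four users**

| $\sigma_e$ | $\gamma^2$ | One-sided, worst ($p_1$) | Two-sided, worst ($p_2$) | Two-sided, flat Rayleigh | $1-(1-p_2)^4$ |
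|---|---|---|---|---|---|
| 0.10 | 0.0197 | 0.0191 | 0.0173 | 0.0169 | 0.07 |
| 0.15 | 0.0435 | 0.0404 | 0.0364 | 0.0354 | 0.14 |
| 0.20 | 0.0754 | 0.0663 | 0.0592 | 0.0574 | 0.22 |

At these levels, flat Rayleigh fading is close to the two-sided worst case. For $\sigma_e=0.15$, the worst-case floor of this detector exceeds $0.1$ as soon as three users are active.

## VI. Conclusion

Under Assumption 1, no frequency correlation or specular component makes the despread distortion of a pre-equalized user stochastically larger than flat Rayleigh fading does. This gives the complex counterpart of the Pillai–Meng theorem and the exact worst-case error floor of threshold detection with long random codes. Two related questions remain open. We do not know whether the factor 2 in (10), which comes from weights of both signs, can be reduced. We also do not know whether independent subcarriers stochastically minimize $V(w)$ when $\mu=0$ and $\Gamma=\gamma^2R$.

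## Appendix A: Proof of Lemma 1

We consider polynomials that vanish to high order on the zero sets of the $f_l$. A dimension count shows that they occupy a set of large Gaussian measure. The maximum principle shows that they are negligible wherever (6) fails.

The function $\rho_n$ below is a partial Bergman density, and the existence of a "forbidden region" where such densities decay is well known [11], [12]. In one variable this region is a quadrature domain [13]. Our choice of disc in Step 2 was suggested by the extremal case of the Ahlfors–Beurling inequality [14]. No result from these works is needed in the proof.

For a polynomial $F$ on $\mathbb C^N$ and an integer $n\ge1$, put

$$
\|F\|_n^2=\Big(\frac n\pi\Big)^N\int_{\mathbb C^N}|F(z)|^2e^{-n\|z\|^2}\,dz,
$$

where $dz$ is Lebesgue measure. The monomials are orthogonal, with $\|z^\alpha\|_n^2=\alpha!/n^{|\alpha|}$. Set $q=n/(n+1)$. Expanding $F$ in monomials, and using Cauchy–Schwarz for the first inequality, gives

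$$
|F(z)|^2\le e^{n\|z\|^2}\|F\|_n^2,\qquad \|F\|_{n+1}^2\ge q^{\deg F}\|F\|_n^2. \tag{12}
$$

Let $P_n=\prod_lf_l^{\lceil ns_l\rceil}$, which has degree $m_n=\sum_ld_l\lceil ns_l\rceil$. Define

$$
\rho_n(x)=e^{-n\|x\|^2}\sup\big\{|F(x)|^2:\ P_n\text{ divides }F,\ \|F\|_n\le1\big\}.
$$

By (12), $0\le\rho_n\le1$.

*Step 1: the mean of $\rho_n$.* List the polynomials $P_nz^\alpha$ in nondecreasing order of $|\alpha|$ and apply Gram–Schmidt for $\|\cdot\|_n$. This gives an orthonormal basis $\{F_\alpha\}$ of the multiples of $P_n$, with $\deg F_\alpha\le m_n+|\alpha|$. By Cauchy–Schwarz and its equality case,

$$
\rho_n(x)=e^{-n\|x\|^2}\sum_\alpha|F_\alpha(x)|^2.
$$

The density of $g$ is $\pi^{-N}e^{-\|x\|^2}$, and $\sum_\alpha q^{|\alpha|}=(n+1)^N$. Hence (12) gives

$$
\mathsf E\rho_n(g)=\frac{\sum_\alpha\|F_\alpha\|_{n+1}^2}{(n+1)^N}\ge q^{m_n},\qquad
\lim_{n\to\infty}q^{m_n}=e^{-\sum_ls_ld_l}. \tag{13}
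$$

*Step 2: decay where (6) fails.* Fix a point $x$ at which no $f_l$ vanishes. Suppose that for some $0\le v\le s$, the vector $G=\sum_lv_l\nabla f_l(x)/f_l(x)$ satisfies $\|G\|^2>\sum_lv_ld_l$. We show that $\rho_n(x)\to0$.

Put $\xi=-\overline G$. For $z\in\mathbb C$, factor

$$
f_l(x+z\xi)=f_l(x)\prod_{i=1}^{d_l}(1-c_{li}z),
$$

where some $c_{li}$ may be zero. Differentiating at $z=0$ gives $\sum_{l,i}v_lc_{li}=-\xi^\top G=\|\xi\|^2$. Let $\mathcal I=\{(l,i):2[c_{li}]_r>1\}$. Since $0\le v\le s$,

$$
\sum_{(l,i)\in\mathcal I}s_l\big(2[c_{li}]_r-1\big)\ \ge\ \sum_{l,i}v_l\big(2[c_{li}]_r-1\big)
=2\|\xi\|^2-\sum_lv_ld_l\ >\ \|\xi\|^2. \tag{14}
$$

Take any multiple $F$ of $P_n$ with $\|F\|_n\le1$, and define the entire function

$$
H(z)=F(x+z\xi)\exp\Big\{-\frac n2\|x\|^2-nz\big(\bar x^\top\xi+\|\xi\|^2\big)\Big\}.
$$

Expanding $\|x+z\xi\|^2$ in (12) gives

$$
|H(z)|^2\le\exp\big\{n\|\xi\|^2(|z|^2-2[z]_r)\big\}.
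$$

So for any $t>0$ we have $|H|^2\le e^{nt\|\xi\|^2}$ on the circle $|z-1|^2=1+t$. This circle encloses the origin. It also encloses $a=1/c_{li}$ for each $(l,i)\in\mathcal I$, because $2[c]_r>1$ is equivalent to $|1/c-1|<1$. The Blaschke factor of the disc with zero $a$ is

$$
B_a(z)=\frac{\sqrt{1+t}\,(z-a)}{1+t-(\bar a-1)(z-1)}.
$$

It has modulus one on the circle, and

$$
|B_a(0)|^2=\frac{1+t}{|1+tc_{li}|^2}<1.
$$

The function $H$ is divisible by $\prod_{l,i}(1-c_{li}z)^{\lceil ns_l\rceil}$. Therefore $H/\prod_{\mathcal I}B_{1/c_{li}}^{\lceil ns_l\rceil}$ is holomorphic on the closed disc. The maximum principle gives $|H(0)|^2\le e^{n\varphi(t)}$, where

$$
\varphi(t)=t\|\xi\|^2+\sum_{(l,i)\in\mathcal I}s_l\log\frac{1+t}{|1+tc_{li}|^2}.
$$

Here we replaced $\lceil ns_l\rceil$ by $ns_l$, which is allowed because each logarithm is negative.

Now $\varphi(0)=0$, and (14) says that $\varphi'(0)<0$. Choose $t>0$ with $\varphi(t)<0$. This choice depends on neither $n$ nor $F$. Since $|H(0)|^2=e^{-n\|x\|^2}|F(x)|^2$, we obtain $\rho_n(x)\le e^{n\varphi(t)}\to0$.

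*Step 3.* Let $\mathcal A$ be the event (6). The zero sets of the $f_l$ have measure zero, so $\rho_n(g)\to0$ almost surely on $\mathcal A^c$. Since $\rho_n\le1$, dominated convergence gives $\limsup_n\mathsf E\rho_n(g)\le\Pr(\mathcal A)$. Together with (13), this proves the lemma. ∎

## Appendix B: Proof of Theorem 1 and Its Corollaries

*Theorem 1.* Write $R=A\bar A^\top$ and realize $\hat h=\mu+Ag$ with $g\sim\mathcal{CN}(0,I_L)$. Then $\hat h_l=f_l(g)$ for a polynomial $f_l$ of degree one, whose gradient is the $l$-th row of $A$. Let $V_R$ be the form in (4) with $R$ in place of $\Gamma$. Then

$$
V_R(v)=\Big\|\sum_lv_l\frac{\nabla f_l(g)}{f_l(g)}\Big\|^2.
$$

Fix $t>0$ and apply Lemma 1 with $s=tw$. With probability at least $e^{-t}$,

$$
V_R(v)\le\|v\|_1/t\qquad\text{for all }0\le v\le w. \tag{15}
$$

Applying (15) to each coordinate of $v$ separately and summing gives $\sum_lv_l^2R_{ll}/|\hat h_l|^2\le\|v\|_1/t$. By (2), on the same event,

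$$
V(v)\le\gamma^2\Big(\theta V_R(v)+(1-\theta)\sum_l\frac{v_l^2R_{ll}}{|\hat h_l|^2}\Big)\le\frac{\gamma^2\|v\|_1}{t}.
$$

Thus $\Pr(\Lambda\le\gamma^2/t)\ge e^{-t}$, which is (7). A flat Rayleigh channel has $V(v)=\gamma^2\|v\|_1^2/|g|^2$ for $v\ge0$, which gives equality.

*Corollary 1.* The function $x\mapsto e^{-t^2/x}$, extended by zero at $x=0$, is strictly increasing. Hence

$$
\Pr(|Z(w)|>t)=\mathsf Ee^{-t^2/V(w)}\le\mathsf Ee^{-t^2\mathcal E/\gamma^2}=\frac{\gamma^2}{\gamma^2+t^2}.
$$

By (7), equality for one $t$ holds exactly when $V(w)$ has the law of $\gamma^2/\mathcal E$. Suppose that it does, and discard the subcarriers of weight zero.

Put $Y_l=\hat h_l/\sqrt{R_{ll}}$. Group together the indices whose $Y_l$ agree up to a constant factor of modulus one. Let $U_i$ be a representative of class $i$, and let $W_i$ be the weight of that class. Since $\Gamma_{ll}\le\gamma^2R_{ll}$, the triangle inequality gives

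$$
\sqrt{V(w)}\le\gamma\sum_i\frac{W_i}{|U_i|}. \tag{16}
$$

For $i\ne j$, either $(U_i,U_j)$ has a bounded density, or $U_i=cU_j+c'$ with $|c|=1$ and $c'\ne0$. Fix $\delta\in(0,1)$. In both cases, the probability that $|U_i|$ and $|U_j|$ are both below $\sqrt s/\delta$ is $O(s^2)$ as $s\to0$.

Suppose at most one $|U_i|$ is below this level. The other terms then contribute at most $\delta/\sqrt s$ to the sum in (16). Therefore

$$
1-e^{-s}=\Pr\Big(V(w)>\frac{\gamma^2}s\Big)\le\sum_i\Pr\Big(|U_i|^2<\frac{sW_i^2}{(1-\delta)^2}\Big)+O(s^2).
$$

Divide by $s$, let $s\to0$, and then let $\delta\to0$. This gives

$$
1\le\sum_iW_i^2e^{-|\mathsf EU_i|^2}.
$$

So there is one class, and its mean is zero. That is, $\hat h_l=c_lg$ for a single $g\sim\mathcal{CN}(0,1)$.

It follows that $V(w)=|g|^{-2}\,\mathsf E|\sum_lw_l\epsilon_l/c_l|^2$, and the expectation must equal $\gamma^2$. Each $\epsilon_l/c_l$ has variance at most $\gamma^2$. By strict convexity of the ball in $L^2$, these variables all coincide and have variance $\gamma^2$. The channel is thus flat Rayleigh. The converse follows from Theorem 1.

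*Corollary 2.* Assumption 1 is inherited by each group. The variance $V(w)$ is the sum of the conditional variances of the groups, and these are independent. Apply (7) to each group of positive weight, after normalizing its weights. Stochastic order is preserved by independent sums, which gives (9) and its equality case. ∎

## Appendix C: Proof of Theorem 2

Put $w_l=\max_j|D_{l,j}|/\Omega$, and let $\Lambda_k$ be the variable of Theorem 1 for user $k$. Split $v=D_j\odot C_k$ into positive and negative parts, $v=v_+-v_-$. Then $0\le v_\pm/\Omega\le w$, so for all $j$ and $k$,

$$
V_k(v)\le2V_k(v_+)+2V_k(v_-)\le2\Omega\Lambda_k\|v\|_1\le2\Omega^2\Lambda_k.
$$

Condition on all the channel estimates. By (5), the variable $T_j-b_r\sum_{k\in\mathcal S}D_j^\top C_k$ is then a centered real Gaussian. Its variance is at most $U/2$, where

$$
U=2\Omega^2\sum_{k\in\mathcal S}\Lambda_k+\nu^2\sigma^2.
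$$

Its modulus is therefore at least $\tau$ with conditional probability at most $e^{-\tau^2/U}$.

If all $K$ moduli are below $\tau$, then $|T_j|<\kappa$ for $j\notin\mathcal S$ and $T_j>\kappa$ for $j\in\mathcal S$. Both tests then succeed, so $P_e\le\mathsf E\min\{1,Ke^{-\tau^2/U}\}$. The integrand is nondecreasing in each of the independent variables $\Lambda_k$. Now (7) gives (10). ∎

## Appendix D: Proof of Theorem 3

Write $Z_k$ and $V_k$ for the quantities (4) of user $k$ with all weights equal to $1/L$. By (5),

$$
T_j=\mathbf 1_{\{j\in\mathcal S\}}\big(b_r+[Z_j]_r\big)+N_j,
$$

where

$$
N_j=\frac1L\sum_l\sum_{k\in\mathcal S\setminus\{j\}}C_{l,j}C_{l,k}\Big[b+\frac{\epsilon_{l,k}}{\hat h_{l,k}}\Big]_r+\frac1L\sum_lC_{l,j}[\vartheta_l]_r .
$$

*Step 1: the interference is uniformly small.* Let $X_{lk}=|\epsilon_{l,k}/\hat h_{l,k}|^2$. Applying (8) to one subcarrier gives $\mathsf E\min\{X_{lk},t\}\le\gamma^2\log(1+t/\gamma^2)$. Also $\min\{\sum X_{lk},t\}\le\sum\min\{X_{lk},t\}$. Markov's inequality with $t=uLM$ therefore gives, for any $u>0$,

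$$
\Pr\Big(\sum_{l}\sum_{k\in\mathcal S}X_{lk}>uLM\Big)\le\frac{\gamma^2}{u}\log\Big(1+\frac{uLM}{\gamma^2}\Big). \tag{17}
$$

Condition on channel realizations outside this event. For fixed $j$, the products $C_{l,j}C_{l,k}$ in $N_j$ are independent uniform signs. Their squared coefficients sum to at most $2M(b_r^2+u)/L$. The noise term is $\mathcal N(0,\sigma^2/(2L))$ and is independent of $C$. The sub-Gaussian tail bound and a union bound show that $\Pr(\max_j|N_j|>\delta)\le\varepsilon$, where

$$
\varepsilon=\frac{\gamma^2}{u}\log\Big(1+\frac{uLM}{\gamma^2}\Big)+2K\exp\Big(-\frac{L\delta^2}{4M(b_r^2+u)+\sigma^2}\Big). \tag{18}
$$

Choose $u=\sqrt{L\log L/\log K}$. Then $u/\log L$ and $L/(u\log K)$ both tend to infinity. Hence $\varepsilon\to0$ for each fixed $\delta>0$, uniformly over the channels.

Let $\psi_\kappa(x)$ be the probability that an $\mathcal N(b_r,x/2)$ variable fails the chosen test at threshold $\kappa$. Take $0<\delta<\min\{\kappa,b_r-\kappa\}$. When $\max_j|N_j|\le\delta$, no inactive code is selected, and each active statistic is within $\delta$ of $b_r+[Z_k]_r$. The users are independent, so

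$$
1-\prod_{k\in\mathcal S}\big(1-\mathsf E\psi_{\kappa-\delta}(V_k)\big)-\varepsilon\ \le\ P_e\ \le\ 1-\prod_{k\in\mathcal S}\big(1-\mathsf E\psi_{\kappa+\delta}(V_k)\big)+\varepsilon. \tag{19}
$$

*Step 2: the upper bound.* Define

$$
p(\kappa)=\mathsf E\max_{0\le x\le\gamma^2/\mathcal E}\psi_\kappa(x).
$$

The running maximum of $\psi_\kappa$ is nondecreasing, so Theorem 1 gives $\mathsf E\psi_\kappa(V_k)\le p(\kappa)$. The function $\psi$ is jointly continuous in $(\kappa,x)\in(0,b_r)\times[0,\infty)$. Hence $p$ is continuous by bounded convergence. Letting $L\to\infty$ and then $\delta\to0$ in (19) gives

$$
\limsup_{L\to\infty} P_e^*\le1-(1-p(\kappa))^M. \tag{20}
$$

To evaluate $p(\kappa)$, put $\phi_\Delta(x)=Q(\Delta\sqrt{2/x})$, so that

$$
\phi_\Delta'(x)=\frac{\Delta}{2\sqrt\pi}\,x^{-3/2}e^{-\Delta^2/x}.
$$

For $a\in(0,\infty]$ and $\Delta'=\sqrt{\Delta^2+\gamma^2}$, it follows that

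$$
\mathsf E\,\phi_\Delta\big(\min\{\gamma^2/\mathcal E,a\}\big)=\int_0^a\phi_\Delta'(x)\big(1-e^{-\gamma^2/x}\big)\,dx=\phi_\Delta(a)-\frac\Delta{\Delta'}\phi_{\Delta'}(a). \tag{21}
$$

For the one-sided test, $\psi_\kappa=\phi_{\Delta_-}$ is increasing. Taking $a=\infty$ in (21) gives $p(\kappa)=p_1$.

For the two-sided test, $\psi_\kappa=\phi_{\Delta_-}-\phi_{\Delta_+}$. Its derivative is positive for $x<x_*$ and negative for $x>x_*$. Taking $a=x_*$ in (21) gives

$$
p(\kappa)=\mathsf E\,\psi_\kappa\big(\min\{\gamma^2/\mathcal E,x_*\}\big)=p_2.
$$

*Step 3: attainment.* Suppose all users have the same channel law, and $V_k$ converges in law to some $V_\infty$. Then (19) shows that

$$
P_e\to1-\big(1-\mathsf E\psi_\kappa(V_\infty)\big)^M. \tag{22}
$$

Flat Rayleigh fading has $V_\infty=\gamma^2/\mathcal E$, which attains (20) for the one-sided test. For the two-sided test it gives a strictly smaller value, because $\psi_\kappa$ is strictly decreasing beyond $x_*$.

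It remains to realize $V_\infty=\min\{\gamma^2/\mathcal E,x_*\}$. The channel $\hat h_l=g-a_l$, $\epsilon_l=\gamma g'$ satisfies Assumption 1, with $R$ the all-ones matrix and $\Gamma=\gamma^2R$. Its conditional variance is

$$
V=\gamma^2\Big|\frac1L\sum_{l=1}^L\frac1{g-a_l}\Big|^2.
$$

Put $r_0=\gamma/\sqrt{x_*}$. Draw $a_1,a_2,\dots$ independently, with modulus uniform on $[0,r_0]$ and an independent uniform phase. For $z\ne0$ the variable $1/(z-a_1)$ is integrable, since the density of $a_1$ is bounded near $z$. Averaging over the phase gives

$$
\mathsf E\frac1{z-a_1}=\frac{\Pr(|a_1|<|z|)}{z},
$$

whose modulus is $\min\{1/|z|,1/r_0\}$. By the strong law of large numbers and Fubini's theorem, there is one deterministic sequence $(a_l)$ whose averages converge to this mean for almost every $z$. For that sequence,

$$
V\to\min\{\gamma^2/|g|^2,x_*\}\quad\text{almost surely.}
$$

By (22), this channel attains (20) for the two-sided test. ∎
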